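# Strong duality with super efficiency in set-valued optimization: a counterexample and a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2017) stated that a super minimizer of a nearly subconvexlike set-valued problem, with a boundedly based ordering cone and a Slater point, yields a super maximizer of each of four dual problems. All four statements are false, already for a linear problem in the plane, so they have no proof at full strength. We give one short proof of a corrected theorem for all four duals. Under the same hypotheses, with the Slater point in the domain of the objective, the dual solution is a maximizer. It is a super maximizer once the dual is restricted by any sufficiently large continuous seminorm, and these restrictions exhaust the dual feasible set. The unrestricted conclusion holds under an additional recession condition. This condition is also necessary when the data are single-valued and affine and the objective is onto.

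**Keywords:** Super efficiency, nearly subconvexlike set-valued mappings, set-valued optimization, strong duality, counterexample.

**2010 MSC:** 90C29, 90C46, 26B25.

## 1. Introduction

Proper efficiency excludes efficient points with unbounded trade-offs [4]. Super efficiency is a version of it due to Borwein and Zhuang [1], which Zheng [14] carried over to locally convex spaces. Multiplier rules for super efficient points are known for the nearly subconvexlike mappings of [12]; see Xu and Zhu [11] and Xia and Qiu [10].

For duality, Mehra [6] and Xia and Qiu [10] showed under generalized convexity and regularity assumptions that a super minimizer gives a *maximizer* of the Lagrange dual. The main result of Yu [13, Theorems 3.4, 3.10, 3.15 and 3.21] asserts that it gives a *super maximizer* of the Lagrange-Wolfe dual, the Mond-Weir dual and two mixed duals.

This assertion is false, so we cannot offer a simpler proof of it as stated. We disprove it and prove the following in its place. The hypotheses are those of [13], listed as (H1)–(H3) below, together with a bounded base for the ordering cone.

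- The dual solution exists, attains the primal value and is a maximizer of each dual. It is a super maximizer of each sufficiently large uniform part of the dual (Theorem 3.6).
- The full conclusion of [13] holds under a recession condition on the feasible image. For single-valued affine data with a surjective objective, it holds only under that condition (Theorem 3.8).
- The assertion of [13] is valid for all data exactly when the objective space is one-dimensional (Corollary 3.9).

The closest earlier work is by Sach, Kim and Lee [8], who gave counterexamples to strong duality statements with proper efficiency in multiobjective programming, and conditions that correct them. Sach and Tuan [9] studied strong duality with Benson proper efficiency for set-valued mappings. Thus neither this kind of failure nor repair by an added condition originates here. We have not compared our example with the full texts of [8, 9], and claim no priority over their examples.

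Our proof of the corrected theorem uses one family of cones, one separation argument for the multipliers, and one weak duality inclusion for all four duals. It needs neither the chain of comparisons between dual problems in [13] nor the preservation of near subconvexlikeness under linear operators. The only outside result used is the Hahn-Banach separation theorem.

Section 2 contains the notation and the multiplier rule. Section 3 contains the dual problems, the counterexample and the duality theorems.

## 2. Notations and preliminaries

Let $X,Y,Z$ be real Hausdorff locally convex spaces. Let $\mathcal C\subset Y$ and $\mathcal K\subset Z$ be pointed closed convex cones with $\operatorname{int}\mathcal K\ne\emptyset$. Throughout, $\mathcal C$ has a bounded base $\Theta$: this is a nonempty bounded convex set with $0\notin\operatorname{cl}\Theta$ and $\mathcal C=\operatorname{cone}\Theta$. We fix $\bar c\in\mathcal C\setminus\{0\}$.

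The positive dual cones are $\mathcal C^+$ and $\mathcal K^+$. The set $L_+(\mathcal K,\mathcal C)$ consists of the continuous linear maps $T:Z\to Y$ with $T(\mathcal K)\subset\mathcal C$. Put
$$\alpha(y^*)=\inf_{\theta\in\Theta}y^*(\theta),\qquad \Theta^{st}=\{y^*\in Y^*:\alpha(y^*)>0\}.$$

We use separation in two forms [7, Theorem 3.4]. If $O$ and $N$ are disjoint nonempty convex sets and $O$ is open, there are a continuous linear functional $\ell$ and $\gamma\in\mathbb R$ with $\ell<\gamma$ on $O$ and $\ell\ge\gamma$ on $N$. If $N$ is nonempty, closed and convex and $y\notin N$, then $\ell(y)<\inf_N\ell$ for some such $\ell$. In particular, $\Theta^{st}\neq\emptyset$.

**Definition 2.1** ([1, 14])**.** Let $a\in A\subset Y$. We write $a\in\operatorname{SuMin}(A,\mathcal C)$ if every neighborhood $V$ of $0$ admits a neighborhood $U$ of $0$ with
$$\operatorname{cl}\operatorname{cone}(A-a)\cap(U-\mathcal C)\subset V.$$
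We write $a\in\operatorname{SuMax}(A,\mathcal C)$ if $-a\in\operatorname{SuMin}(-A,\mathcal C)$, and $a\in\operatorname{Max}(A,\mathcal C)$ if $(A-a)\cap\mathcal C=\{0\}$.

The letters $p,q$ always denote continuous seminorms on $Y$. Define
$$E_p=\{y\in Y:\ p(\theta+c+ty)\ge1\ \text{ for all }\theta\in\Theta,\ c\in\mathcal C,\ t\ge0\}.$$
This is a closed cone, possibly empty, which increases with $p$. If it is nonempty, then $p\ge1$ on $\Theta+\mathcal C$. Moreover,
$$E_p+\mathcal C\subset E_p,\qquad E_p\cap(-\mathcal C)\subset\{0\}.\tag{2.1}$$
The first inclusion is immediate. For the second, if $y=-r\theta$ with $r>0$, take $c=0$ and $t=1/r$.

Next put
$$\Theta^{st}_p=\{y^*\in\Theta^{st}:\ |y^*|\le\alpha(y^*)\,p\}.$$
Each $y^*\in\Theta^{st}$ belongs to $\Theta^{st}_p$ for $p=|y^*|/\alpha(y^*)$. Also,
$$y^*\in\Theta^{st}_p,\quad y^*(y)\ge0\quad\Longrightarrow\quad y\in E_p,\tag{2.2}$$
because $\alpha(y^*)\,p(\theta+c+ty)\ge y^*(\theta+c+ty)\ge\alpha(y^*)$.

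The next lemma is a seminorm form of the known equivalence of super, Henig and strict efficiency for bounded bases; compare [1, 3, 14].

**Lemma 2.2.** *Let $a\in A\subset Y$. Then $a\in\operatorname{SuMin}(A,\mathcal C)$ if and only if $A-a\subset E_p$ for some $p$. Consequently, $a\in\operatorname{SuMax}(A,\mathcal C)$ if and only if $a-A\subset E_p$ for some $p$.*

*Proof.* Put $D=\operatorname{cl}\operatorname{cone}(A-a)$.

Suppose that $a\in\operatorname{SuMin}(A,\mathcal C)$. Choose $f\in Y^*$ with $f\ge2$ on $\Theta$, and let $U$ correspond to $V=\{|f|<1\}$. Choose $p\ge|f|$ with $\{p<1\}\subset U$. If $w=\theta+c+d$ satisfies $p(w)<1$, with $\theta\in\Theta$, $c\in\mathcal C$ and $d\in D$, then $d\in D\cap(U-\mathcal C)\subset V$. This gives the contradiction
$$2\le f(\theta+c)=f(w)-f(d)<2.$$
Hence $D\subset E_p$.

Conversely, let $A-a\subset E_p$, so that $D\subset E_p$. Given $V$, choose $q$ with $\{q<1\}\subset V$, and put $m=\sup_\Theta q<\infty$. If $d=w-r\theta\in D$ with $r\ge0$ and $\theta\in\Theta$, then $p(w)=p(r\theta+d)\ge r$. Therefore $q(d)\le q(w)+m\,p(w)$, and $U=\{q+mp<1\}$ works. ∎

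For $F:X\to2^Y$ and $G:X\to2^Z$, the primal problem is
$$\text{(SOP)}\qquad \mathcal C\text{-minimize }F(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in X:G(x)\cap(-\mathcal K)\ne\emptyset\}.$$
Write
$$F(\Omega)=\bigcup_{x\in\Omega}F(x),\qquad M=\bigcup_{x\in X}F(x)\times G(x),\qquad M_T=\{y+Tz:(y,z)\in M\}.$$
Thus $M=\operatorname{im}(F\times G)$ and $M_T=\operatorname{im}(F+T\circ G)$. The hypotheses of [13] are as follows.

- **(H1)** $\bar x\in\Omega$, $\bar y\in F(\bar x)\cap\operatorname{SuMin}(F(\Omega),\mathcal C)$ and $\bar z\in G(\bar x)\cap(-\mathcal K)$.
- **(H2)** $(F-\bar y,G)$ is nearly $\mathcal C\times\mathcal K$-subconvexlike, that is, $N:=\operatorname{cl}\operatorname{cone}\big(M-(\bar y,0)+\mathcal C\times\mathcal K\big)$ is convex.
- **(H3)** There is $(y',z')\in M$ with $z'\in-\operatorname{int}\mathcal K$.

Condition (H3) is Slater's condition at a point where $F$ is nonempty. If empty values are allowed, this reading is necessary. For example, take $G(x)=\{x\}$ on $\mathbb R$, and $F(x)=\{-\sqrt x\}$ for $x\ge0$ and $F(x)=\emptyset$ otherwise; no multiplier exists at $0$.

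The following is the multiplier rule of [10, 11], proved by the usual separation method while keeping track of $p$. The value $\bar y$ need not be attained.

**Theorem 2.3.** *Let $\bar y\in Y$ satisfy $F(\Omega)-\bar y\subset E_p$, and assume (H2) and (H3). Then there are $y^*\in\Theta^{st}_p$ and $z^*\in\mathcal K^+$ with $y^*(\bar c)=1$ and*
$$y^*(y)+z^*(z)\ge y^*(\bar y)\qquad\text{for all }(y,z)\in M.\tag{2.3}$$

*Proof.* Put $V=\{p<1\}$. The open convex set $O=(V-\Theta)\times(-\operatorname{int}\mathcal K)$ misses $N$. Otherwise, being open, it contains a point
$$t(y-\bar y+c,\ z+k),\qquad t\ge0,\quad (y,z)\in M,\quad c\in\mathcal C,\quad k\in\mathcal K.$$
Then $p(\theta+tc+t(y-\bar y))<1$ for some $\theta\in\Theta$. If $t=0$, this is impossible because $y'-\bar y\in E_p$. If $t>0$, then $z\in-\mathcal K$, so $y\in F(\Omega)$, and it is impossible because $y-\bar y\in E_p$.

Since $N$ is a convex cone, separation gives a functional $(y^*,z^*)$ that is nonnegative on $N$ and negative on $O$. Nonnegativity gives (2.3) and, by scaling $k$, also $z^*\in\mathcal K^+$.

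We have $y^*\ne0$. Otherwise $(y'-\bar y,z')\in N$ would give $z^*(z')\ge0$, while $(-\theta,z')\in O$ would give $z^*(z')<0$.

Letting the second component in $O$ tend to $0$ yields
$$\alpha(y^*)\ge\sup_Vy^*>0.$$
Thus $y^*\in\Theta^{st}_p$. Finally, divide both functionals by $y^*(\bar c)>0$. ∎

## 3. Strong duality

### 3.1. Lagrange-Wolfe, Mond-Weir and mixed duals

We recall the four duals of [13], with their subgradient constraints written out. Each requires $\xi\in X$ and $(u,v)\in F(\xi)\times G(\xi)$.

The first two have variables $(\xi,u,v,T)$ and the constraint
$$T\in L_+(\mathcal K,\mathcal C),\qquad u+Tv\in\operatorname{SuMin}(M_T,\mathcal C).\tag{3.1}$$
The last two have variables $(\xi,u,v,y^*,z^*)$ and the constraint
$$(y^*,z^*)\in\Theta^{st}\times\mathcal K^+,\qquad y^*(y)+z^*(z)\ge y^*(u)+z^*(v)\quad\text{for all }(y,z)\in M.\tag{3.2}$$

| $i$ | Problem | Maximize | Subject to |
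|---|---|---|---|
| 1 | (LWD) | $u+Tv$ | (3.1) |
| 2 | (MWD) | $u$ | (3.1) and $Tv\in\mathcal C$ |
| 3 | (MLWD) | $u+z^*(v)\bar c$ | (3.2) and $y^*(\bar c)=1$ |
| 4 | (MMWD) | $u$ | (3.2) and $z^*(v)\ge0$ |

Let $Q_i$ be the feasible set of the $i$th problem and $S_i$ its set of objective values. A feasible point is a maximizer, or a super maximizer, if its value lies in $\operatorname{Max}(S_i,\mathcal C)$, or in $\operatorname{SuMax}(S_i,\mathcal C)$, respectively. The four theorems of [13] assert that (H1)–(H3) yield dual feasible points of value $\bar y$ with
$$\bar y\in\operatorname{SuMax}(S_i,\mathcal C),\qquad i=1,2,3,4.\tag{3.3}$$

**Definition 3.1.** The *uniform part* $Q_i^p$ consists of the points of $Q_i$ that satisfy

- $M_T-(u+Tv)\subset E_p$, if $i=1,2$;
- $y^*\in\Theta^{st}_p$, if $i=3,4$.

Its set of objective values is denoted by $S_i^p$.

These sets increase with $p$. By Lemma 2.2 and the definition of $\Theta^{st}_p$,
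$$Q_i=\bigcup_pQ_i^p,\qquad S_i=\bigcup_pS_i^p.\tag{3.4}$$
For example, let $\mathcal C=\mathbb R^n_+$, let $\Theta$ be the unit simplex, and let $p=k\|\cdot\|_1$. Then $\Theta_p^{st}$ consists of the positive weight vectors with $\max_jy_j^*\le k\min_jy_j^*$. This is a common bound on trade-offs, in the spirit of [4].

The classical rank-one construction of $T$ (see [13, Remark 2.12]) produces feasible points of all four duals at once.

**Lemma 3.2.** *Let $(\xi,u,v,y^*,z^*)\in Q_3^p$ with $z^*(v)=0$, and put $T=z^*(\cdot)\bar c$. Then this point lies in $Q_4^p$, and $(\xi,u,v,T)\in Q_2^p\subset Q_1^p$. All four objective values equal $u$.*

*Proof.* We have $T\in L_+(\mathcal K,\mathcal C)$, $Tv=0$ and $y^*\circ T=z^*$. By (3.2), $y^*\ge0$ on $M_T-u$. Hence $M_T-u\subset E_p$ by (2.2), and Lemma 2.2 gives (3.1). The remaining assertions follow from $Tv=0$ and $z^*(v)=0$. ∎

### 3.2. Failure of strong duality with super efficiency

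**Theorem 3.3.** *Let $X=Y=Z=\mathbb R^2$ and $\mathcal C=\mathcal K=\mathbb R^2_+$, and put*
$$F(x)=\{x\},\qquad G(x)=\{-x\},\qquad \bar x=\bar y=\bar z=0.$$
*Then (H1)–(H3) hold, but (3.3) fails for every $i$ and every choice of $\bar c$.*

*Proof.* Take the unit simplex as $\Theta$. Since $F(\Omega)=\mathbb R^2_+$, condition (H1) holds. Since $M=\{(x,-x):x\in\mathbb R^2\}$ is a subspace, (H2) holds. The point $x=(1,1)$ gives (H3).

For $\varepsilon>0$, let $y^*=z^*$ be the positive multiple of $(\varepsilon,1)$ with $y^*(\bar c)=1$. Put
$$\xi=u=(1,-\varepsilon),\qquad v=-u.$$
The function $y^*(y)+z^*(z)$ vanishes on $M$, and $z^*(v)=0$. So $(\xi,u,v,y^*,z^*)\in Q_3$, and Lemma 3.2 gives $(1,-\varepsilon)\in S_i$ for all $i$.

Letting $\varepsilon\to0$, we obtain
$$(1,0)\in\operatorname{cl}\operatorname{cone}(S_i-\bar y)\cap\mathcal C.$$
This point lies in $\mathcal C-U$ for every neighborhood $U$ of $0$. The definition of a super maximizer therefore fails for every $V$ that omits $(1,0)$. ∎

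**Remark 3.4.** The error in [13] is an exchange of quantifiers. Its weak duality theorem [13, Theorem 3.2] supplies a neighborhood that depends on the dual feasible point. The proof of [13, Theorem 3.4] chooses a dual feasible point that depends on the neighborhood, so no contradiction results. In the example, the neighborhood for $(1,-\varepsilon)$ must shrink as $\varepsilon\to0$. The other three strong duality theorems are derived from this one.

### 3.3. Uniform strong duality

**Theorem 3.5** (Weak Duality)**.** *For every $p$ and $i=1,2,3,4$,*
$$F(\Omega)-S_i^p\subset E_p.$$

*Proof.* Let $y\in F(\Omega)$, and choose $z\in-\mathcal K$ with $(y,z)\in M$. Let $s$ be the value of a point of $Q_i^p$.

If $i=1,2$, then $u+Tv-s\in\mathcal C$, so by (2.1)
$$y-s=\big[y+Tz-(u+Tv)\big]+T(-z)+(u+Tv-s)\in E_p+\mathcal C\subset E_p.$$
If $i=3,4$, then
$$y^*(y)\ge y^*(y)+z^*(z)\ge y^*(u)+z^*(v)\ge y^*(s),$$
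and (2.2) applies. ∎

**Theorem 3.6** (Strong Duality)**.** *Assume (H1)–(H3). Let $p_0$ be any continuous seminorm with $F(\Omega)-\bar y\subset E_{p_0}$; one exists by Lemma 2.2. Then there are $\bar y^*\in\Theta^{st}$, $\bar z^*\in\mathcal K^+$ and $\bar T\in L_+(\mathcal K,\mathcal C)$ such that $\bar z^*(\bar z)=0$, $\bar T\bar z=0$ and*
$$(\bar x,\bar y,\bar z,\bar T)\in Q_1^{p_0}\cap Q_2^{p_0},\qquad(\bar x,\bar y,\bar z,\bar y^*,\bar z^*)\in Q_3^{p_0}\cap Q_4^{p_0}.$$
*All four objective values equal $\bar y$. Moreover, for $i=1,2,3,4$:*

1. *$\bar y\in\operatorname{Max}(S_i,\mathcal C)$;*
2. *$\bar y\in\operatorname{SuMax}(S_i^p,\mathcal C)$ for every $p\ge p_0$.*

*Proof.* Take $(\bar y^*,\bar z^*)$ from Theorem 2.3 with $p=p_0$. Inserting $(\bar y,\bar z)$ in (2.3) gives $\bar z^*(\bar z)\ge0$. Since $\bar z\in-\mathcal K$, equality holds. Thus $(\bar x,\bar y,\bar z,\bar y^*,\bar z^*)\in Q_3^{p_0}$. Lemma 3.2, with $\bar T=\bar z^*(\cdot)\bar c$, gives the other memberships and the objective values.

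Theorem 3.5 gives $\bar y-S_i^p\subset E_p$ for every $p$. Statement 1 follows from (2.1) and (3.4), and statement 2 follows from Lemma 2.2. ∎

**Remark 3.7.** For (LWD), statement 1 is the Lagrange duality result of [10], as recalled in [13, Remark 3.5]. Statement 2 retains super maximality, with one dual solution serving for all $p\ge p_0$. The sets $S_i^p$ with $p\ge p_0$ still exhaust $S_i$, but Theorem 3.3 shows that super maximality does not pass to their union.

### 3.4. Unrestricted strong duality

Put $P=\operatorname{cl}(F(\Omega)+\mathcal C)$, and consider the recession condition
$$\bar y+\operatorname{cone}(\Theta+W)\subset P\quad\text{for some neighborhood }W\text{ of }0.\tag{R}$$
For instance, (R) holds at $\bar y=0$ when $\mathcal C=\mathbb R^2_+$ and $F(\Omega)=\{y:2y_1+y_2\ge0,\ y_1+2y_2\ge0\}$.

The necessity proof below adapts a device from converse duality: perturb a separating functional to make it strictly positive, and obtain a hyperplane of dual values. See [2, proof of Theorem 4] and compare [5].

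**Theorem 3.8** (Strong Duality)**.** *Assume (H1)–(H3).*

1. *If (R) holds, then (3.3) holds for all four duals.*
2. *Suppose that $F$ and $G$ are single-valued affine maps on $X$ and $F(X)=Y$. If (3.3) holds for at least one $i$, then (R) holds.*

*Proof.* (1) Choose $p\ge p_0$ with $\{p<2\}\subset W$. By Lemma 2.2, it suffices to show that $\bar y-S_i\subset E_p$.

Suppose instead that $w=\theta+c+t(\bar y-s)$ satisfies $p(w)<1$, where $s\in S_i$, $\theta\in\Theta$, $c\in\mathcal C$ and $t\ge0$. Then $t>0$, since $p_0\ge1$ on $\Theta+\mathcal C$. By (R),
$$y:=\bar y+\frac{\theta-2w}{2t}\in P,\qquad\text{and}\qquad y-s=-\frac{\theta/2+c}{t}\in-\mathcal C\setminus\{0\}.$$
But $s\in S_i^q$ for some $q$. Theorem 3.5, (2.1) and the closedness of $E_q$ give $P-s\subset E_q$. This contradicts the second inclusion in (2.1).

(2) By Lemma 2.2, $\bar y-S_i\subset E_p$ for some $p$. We prove (R) with $W=\{p<1\}$. Suppose that
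$$y_0=\bar y+t(\theta+w)\notin P,\qquad t>0,\quad\theta\in\Theta,\quad p(w)<1.$$

The set $P$ is closed and convex, so $h(y_0)<\inf_Ph$ for some $h\in Y^*$. Since $P+\mathcal C\subset P$, we have $h\in\mathcal C^+$. The functional $\bar y^*$ of Theorem 3.6 is bounded below on $P$ by (2.3). Hence, for small $\varepsilon>0$, the functional $y^*=h+\varepsilon\bar y^*\in\Theta^{st}$ satisfies
$$y^*(y_0)<\beta:=\inf_Py^*=\inf_{x\in\Omega}y^*(F(x)).$$
Rescale so that $y^*(\bar c)=1$.

Apply Theorem 2.3 to the real-valued objective $y^*\circ F$, with cone $\mathbb R_+$, base $\{1\}$, seminorm $|\cdot|$, and with $1$ and $\beta$ in place of $\bar c$ and $\bar y$. Condition (H2) holds because the data are affine. We obtain $z^*\in\mathcal K^+$ such that
$$y^*(F(x))+z^*(G(x))\ge\beta\qquad\text{for all }x\in X.$$
An affine function that is bounded below on $X$ is constant. On $\Omega$ this one is at most $y^*\circ F$, so the constant is $\beta$.

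Put $r=\beta-y^*(y_0)>0$ and $u=y_0+r\bar c$. Choose $\xi$ with $F(\xi)=u$, and put $v=G(\xi)$. Since $y^*(u)=\beta$, we have $z^*(v)=0$ and $(\xi,u,v,y^*,z^*)\in Q_3$. Lemma 3.2 gives $u\in S_i$, so $\bar y-u\in E_p$. However,
$$p\Big(\theta+\frac rt\,\bar c+\frac1t(\bar y-u)\Big)=p(-w)<1,$$
which is a contradiction. ∎

**Corollary 3.9.** *Fix $Y$ and a cone $\mathcal C$ with a bounded base $\Theta$. If $\dim Y=1$, then (H1)–(H3) imply (3.3). If $\dim Y\ge2$, there is a linear problem with two scalar constraints that satisfies (H1)–(H3) and for which (3.3) fails for every $i$.*

*Proof.* If $\dim Y=1$, then $\operatorname{cone}(\Theta+W)=\mathcal C$ for small $W$. So (R) holds, and Theorem 3.8(1) applies.

Let $\dim Y\ge2$. Choose $f\in\Theta^{st}$ and $g\in Y^*$ linearly independent of $f$. Put
$$a=\inf_{\theta\in\Theta}\frac{g(\theta)}{f(\theta)},\qquad h=g-af.$$
Since $\Theta$ is bounded, $a$ is finite and $\inf_\Theta h=0$.

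Take $X=Y$, $Z=\mathbb R^2$ and $\mathcal K=\mathbb R^2_+$, and let $F(x)=\{x\}$ and $G(x)=\{-(f(x),h(x))\}$. Then
$$P=F(\Omega)=\{y:f(y)\ge0,\ h(y)\ge0\}.$$
Condition (H1) holds at the origin by (2.2), applied to $f$, and Lemma 2.2. Condition (H2) holds by linearity, and (H3) holds because $f$ and $h$ are independent.

Condition (R) would give $\inf_\Theta h\ge\sup_W(-h)>0$, which is false. By Theorem 3.8(2), (3.3) fails for every $i$. ∎

**Remark 3.10.** Let $\mathcal C=\mathbb R^n_+$ with $n\ge2$. For each $j$, the set $\operatorname{cone}(\Theta+W)$ contains a vector with negative $j$th coordinate. So (R) fails as soon as one objective is bounded below on $\Omega$. By Theorem 3.8(2), the conclusion of [13] then fails at every super minimizer of every such affine problem that has a surjective objective and a Slater point.
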